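# Approximating the normalized sum of weighted completion times with deadlines and unrestricted weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tasks with processing times, hard deadlines and weights of either sign are to be scheduled on one machine so as to minimize the weighted sum $z$ of their completion times. Dell'Amico, Martello and Vigo obtained a polynomial-time lower bound on the optimum $z^*$ by splitting tasks. Let $z_0$ be the trivial bound in which tasks of positive weight are completed at time zero and the others at the largest deadline. The splitting bound may close an arbitrarily small fraction of the gap $z^*-z_0$. For every fixed $\varepsilon>0$, we compute in polynomial time a lower bound and a feasible schedule whose values differ by at most $\varepsilon(z^*-z_0)$. This is a polynomial-time approximation scheme for the normalized objective $z-z_0$, with all deadlines met exactly. Some normalization is necessary: unless P = NP, no such scheme exists for $z$ itself, even when no weight is positive.

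*Keywords:* Scheduling; Single machine; Deadlines; Earliness; Lower bound; Approximation scheme

## 1. Introduction

A set $T=\{1,\dots,n\}$ of tasks, available at time zero, must be processed without preemption on one machine. Task $j$ has a positive integer processing time $p_j$, a positive integer deadline $d_j$, and an integer weight $w_j$ of arbitrary sign. Idle time is allowed. Problem $P$ asks for a schedule whose completion times satisfy $C_j\le d_j$ and minimize $z=\sum_j w_jC_j$. We denote the minimum by $z^*$. The problem is strongly NP-hard already for positive weights (Lenstra et al. [12]).

A positive weight draws a task towards the beginning of the horizon. A negative weight, which models a storage cost, draws it towards the end. Let $D=\max_j d_j$, $T^+=\{j:w_j>0\}$, $T^-=\{j:w_j\le0\}$, and $v_j=-w_j$ for $j\in T^-$. Then $z_0=D\sum_{j\in T^-}w_j$ is a trivial lower bound, and $P$ is equivalent to minimizing

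$$z-z_0=\sum_{j\in T^+}w_jC_j+\sum_{j\in T^-}v_j(D-C_j).$$

Dell'Amico, Martello and Vigo [8] proved that, if tasks may be split, the two signs can be treated separately by the methods of Posner [13] and Belouadah et al. [6]. This gives a lower bound in $O(n\log n)$ time, from which they derive a heuristic and exact algorithms. An earlier exact algorithm is due to Bard et al. [5], and tabu search is studied in [9]. We know of no earlier approximation guarantee for weights of both signs.

More is known for a single sign. For nonnegative weights, Posner [14] analyzed a greedy heuristic, and Heeger et al. [10] gave a pseudopolynomial algorithm for a fixed number of distinct deadlines. This case also falls under scheduling with arbitrary nondecreasing costs. Cheung et al. [7] gave a $(4+\varepsilon)$-approximation for that problem, and Antoniadis et al. [3] a quasi-polynomial scheme. Negative weights lie outside that model. For nonpositive weights, reversing time gives a weighted completion time problem with release dates and a common deadline. The scheme of Afrati et al. [1] handles release dates, but it stretches the schedule and so does not respect the deadline.

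Our main result (Theorem 3) applies to every feasible instance of $P$. For each fixed $\varepsilon>0$ we find, in time polynomial in the binary input length, a feasible schedule of value $z$ and a number $L_\varepsilon$ such that

$$L_\varepsilon\le z^*\le z,\qquad z-L_\varepsilon\le\varepsilon\,(z^*-z_0).\tag{1}$$

The proof extends the separation of signs in [8] to unsplit tasks. Once a few long tasks are fixed at each time scale, the other tasks of $T^-$ can be placed greedily, and those of $T^+$ are subject only to covering constraints. We borrow the distinction between large and small tasks, and the ratio rule for small ones, from [1]. The covering view of feasibility comes from Bansal and Pruhs [4] and from [7]. The shifted decomposition into time scales follows Sitters [15], and the trimming of dynamic programming states goes back to Ibarra and Kim [11].

Section 2 introduces an auxiliary problem that yields an arbitrarily tight lower bound. Section 3 solves it approximately and proves (1). Section 4 shows that two natural ways of strengthening (1) are NP-hard.

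We assume throughout that the instance is feasible, which is tested by sequencing the tasks in deadline order. For a fixed sequence, the best completion times solve a linear program with difference constraints and integer data. They can therefore be found in polynomial time and taken to be integers. For a task set $X$ we write $p(X)$, $w(X)$, $v(X)$ for the corresponding sums, omitting the parentheses around braces.

## 2. Lower bound

We first show that splitting does not give (1).

**Example 1.** For an integer $K\ge2$, let $(p_j)=(K,K^2)$, $(w_j)=(1,0)$ and $(d_j)=(K^2+K,\,K^2+K-1)$. Task 2 must come first, so $z^*=K^2+K$, while $z_0=0$. The split schedule processes $K-1$ units of task 1, then task 2, then the last unit of task 1. With its correction term $(K-1)/K$, the bound of [8] equals
$$\frac{(K-1)^2}{K}+\frac{K^2+K}{K}+\frac{K-1}{K}=2K .$$
It closes only the fraction $2/(K+1)$ of the gap.

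### 2.1. Frames and plans

In Sections 2 and 3 we take $1/\varepsilon$ to be a fixed integer, at least 100, and we set
$$\delta=\varepsilon^2,\qquad \zeta=\frac{\varepsilon}{1+v(T^-)},\qquad \Delta=D+\zeta,\qquad \tau^*=\frac{\Delta}{1+\delta}.$$

We reverse time. Task $j$ now *starts* at $s_j=\Delta-C_j$, has release date $r_j=\Delta-d_j\ge\zeta$, and must finish by $\Delta$. The objective becomes

$$\Psi=\sum_{j\in T^-}v_js_j+\sum_{j\in T^+}w_j(\Delta-s_j)=z-z_0+\zeta\,v(T^-),\tag{2}$$

with optimum $\Psi^*$. Define
$$a_j=\max\{r_j,\ \min\{p_j/\delta,\ \tau^*\}\}.$$
From time $a_j$ on, task $j$ is both released and short compared with the current time. Indeed, since $\Delta-\tau^*=\delta\tau^*$,

$$s\ge a_j\ \text{ and }\ s+p_j\le\Delta\quad\Longrightarrow\quad p_j\le\delta s.\tag{3}$$

The definition also gives

$$a_j>r_j\quad\Longrightarrow\quad a_j\le\tau^*\ \text{ and }\ p_j\ge\delta a_j.\tag{4}$$

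A *period* is an interval $[\zeta(1+\varepsilon)^k,\zeta(1+\varepsilon)^{k+1})$, $k=0,1,\dots$. The grid $G$ consists of all $r_j$, all $a_j$, and all numbers $\zeta(1+\varepsilon)^k$ and $\zeta(1+\delta^2)^k$ below $\Delta$. It has polynomially many points, each of polynomial length. For $s\in[\zeta,\Delta)$ let $\lfloor s\rfloor_G$ be the largest grid point not exceeding $s$. It lies in the period of $s$, and $s\le(1+\delta^2)\lfloor s\rfloor_G$.

A frame records the tasks that are allowed to start before their times $a_j$.

**Definition 1.** A *frame* is a sequence of *stages* $i=1,\dots,m$. Stage $i$ consists of a time $y_i\in G$, a task set $S_i$, a time $e_j\in G$ for each $j\in S_i$, and a set $H_i\subseteq S_i$ with $|H_i|\le1$. With $y_0=0$ and $H_0=\emptyset$, we require the following.

(a) The times $y_1<\dots<y_m$ lie in distinct periods, and the sets $S_i$ are pairwise disjoint.

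(b) For $j\in S_i$, the time $e_j$ lies in the period of $y_i$ and satisfies $r_j\le e_j<a_j$ and $e_j\le y_i$. If $j\in H_i$, then $e_j=y_i$.

(c) Every stage has nonnegative *capacity*
$$c_i=\min\{\varepsilon y_i,\ y_i-y_{i-1}-p(H_{i-1})\}+3\delta y_i-p(S_i\setminus H_i).$$

We write $S=\bigcup_iS_i$, $y_{m+1}=\Delta$ and $S_{m+1}=\emptyset$.

The task in $H_i$, if any, closes its stage and may extend over many periods. Let $M$ be the least integer with $(1+\varepsilon)^{M-3}\ge2/\delta$. It depends only on $\varepsilon$.

**Lemma 1.** *Every frame has the following properties.*

(i) *$|S_i|\le1+2/\varepsilon$ and $y_1+\dots+y_i\le(2+1/\varepsilon)y_i$ for $1\le i\le m$.*

(ii) *If $1\le l\le i-M$ and $i\le m+1$, then $2y_{l+1}\le\delta y_{i-1}$, and $a_j\le y_{i-1}$ for all $j\in S_l$.*

**Proof.** By (4), each $j\in S_i$ has $p_j>\delta e_j\ge\delta y_i/(1+\varepsilon)$. By (c), $p(S_i\setminus H_i)\le(\varepsilon+3\delta)y_i$. This gives the bound on $|S_i|$.

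By (a), $y_{i'}\ge(1+\varepsilon)^{i'-l'-1}y_{l'}$ whenever $1\le l'<i'\le m$. This gives the bound on the sum and the first inequality in (ii).

Finally, $c_l\ge0$ and $c_{l+1}\ge0$ imply $p_j\le2y_{l+1}$ for every $j\in S_l$. Hence $a_j\le p_j/\delta\le y_{i-1}$. □

We next estimate, from the most recent stages only, the weight of the tasks of $T^-$ that are still waiting after stage $i$. Fix an order of $T^-$ by nonincreasing ratio $v_j/p_j$. Let $\rho_h$ be the $h$th ratio, with $\rho_{|T^-|+1}=0$, and let $Q_h$ be the set of the first $h$ tasks. For every $X\subseteq T^-$,

$$v(X)=\sum_h(\rho_h-\rho_{h+1})\,p(X\cap Q_h).\tag{5}$$

For given $h$ and $0\le i\le m$, put $i^\circ=\max\{0,i-M\}$ and $Q_{h,i}=Q_h\setminus(S_{i^\circ+1}\cup\dots\cup S_i)$. Let
$$N_{i^\circ}=p(Q_{h,i}),\qquad N_l=p\{j\in Q_{h,i}:a_j>y_l\}\quad(i^\circ<l\le i),$$
where the dependence of $N_l$ on $h$ and $i$ is suppressed. Define

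$$b_{h,i}=\max_{i^\circ\le l\le i}\Big(N_l-\sum_{g=l+1}^{i}c_g\Big),\qquad W_i=\sum_h(\rho_h-\rho_{h+1})\,b_{h,i}.$$

The estimate $W_i$ is nonnegative and depends only on stages $i^\circ,\dots,i$. The *cost of the frame* is

$$A=\sum_{i=0}^m(y_{i+1}-y_i)W_i+\sum_{j\in S\cap T^+}w_j(a_j-e_j).\tag{6}$$

**Definition 2.** A *plan* consists of a frame and times $x_j\in[a_j,\Delta)$ for $j\in T$, with $x_j=a_j$ for $j\in T^-\cup S$, such that for all $\tau\in(\zeta,\Delta]$

$$p\{j:x_j<\tau\}+p\{j\in S:e_j<\tau\le a_j\}\ \ge\ \tau-\Delta+p(T).\tag{7}$$

Its *cost* is $A+\sum_{j\in T^+}w_j(\Delta-x_j)$.

For $j\notin S$ we put $e_j=x_j$. A plan thus charges exactly $w_j(\Delta-e_j)$ for each $j\in T^+$. The left side of (7) equals $p\{j:e_j<\tau\}$, so (7) can be written as

$$\tau+p\{j:e_j\ge\tau\}\le\Delta.\tag{8}$$

This also holds at $\tau=\zeta$, because $p(T)\le D$.

### 2.2. Validity and tightness

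**Theorem 1.** *There is a plan of cost at most $(1+\varepsilon)\Psi^*$ in which $\Delta-x_j\ge\delta/2$ for all $j$.*

**Proof.** Take an optimal schedule, with starting times $s_j$. Call $j$ *large* if $s_j<a_j$, and *small* otherwise.

Create one stage for each period in which some task starts. Let $Y_i$ be the last starting time in the $i$th such period, and set $y_i=\lfloor Y_i\rfloor_G$. Let $S_i$ and $K_i^*$ be the sets of large and small tasks that start in this period. Put $e_j=\lfloor s_j\rfloor_G$ for $j\in S_i$. Let $H_i$ contain the task starting at $Y_i$ if that task is large, and let it be empty otherwise. Conditions (a) and (b) hold. Moreover $a_j\le y_i$ for $j\in K_i^*$, because $a_j\in G$.

The tasks that start in the period before $Y_i$ finish by $Y_i$, and none starts before $y_{i-1}+p(H_{i-1})$. Their total length is therefore at most $\min\{\varepsilon y_i,\,Y_i-y_{i-1}-p(H_{i-1})\}$. If the task starting at $Y_i$ is small, its length is at most $\delta Y_i$ by (3). Since $Y_i\le(1+\delta^2)y_i$ and $\delta^2+\delta(1+\delta^2)\le2\delta$, we obtain

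$$c_i\ge p(K_i^*)+\delta y_i.\tag{9}$$

In particular, (c) holds.

Let $R_i^*$ be the set of tasks of $T^-$ that start after $Y_i$, with $R^*_0=T^-$. We claim that $b_{h,i}\le p(R_i^*\cap Q_h)$. This is clear for $i=0$, so let $i\ge1$.

Call a task *old* if it starts in one of the stages $1,\dots,i^\circ$. If old tasks exist, they finish by $Y_{i^\circ+1}\le2y_{i^\circ+1}$. By Lemma 1(ii) their total length is at most $\delta y_i$. Every old task has $a_j\le y_i$: this was noted above for small tasks, and Lemma 1(ii) gives it for large ones.

A task counted in $N_l$ is old, or belongs to $R_i^*\cap Q_h$, or belongs to $K_g^*$ for some $g$ with $l<g\le i$. For $l<i$, inequality (9) therefore gives
$$N_l\le p(R_i^*\cap Q_h)+\sum_{g=l+1}^i c_g.$$
For $l=i$ no old task is counted, so the same inequality holds. This proves the claim.

By (5), $W_i\le v(R_i^*)$. Writing $i(j)$ for the stage in which $j$ starts, we get
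$$\sum_{i=0}^m(y_{i+1}-y_i)W_i\le\sum_{j\in T^-}v_j\,y_{i(j)}\le(1+\varepsilon)\sum_{j\in T^-}v_js_j.$$

Set $x_j=s_j$ for the small tasks of $T^+$, and $x_j=a_j$ for all other tasks. Then $e_j\le s_j$ for every $j$, so (8) follows from the feasibility of the schedule. A small task of $T^+$ is charged its true cost. A large one has $\delta s_j<p_j\le\Delta-s_j$, and hence
$$\Delta-e_j\le\Delta-s_j+\delta^2s_j\le(1+\delta)(\Delta-s_j).$$
The cost of the plan is thus at most $(1+\varepsilon)\Psi^*$.

Finally, every $x_j$ is at most $\Delta-1$ or at most $\tau^*$, and $\Delta-\tau^*\ge\delta/2$. □

**Theorem 2.** *From any plan one can construct, in polynomial time, a feasible schedule whose value $\Psi$ is at most $1+6\varepsilon$ times the cost of the plan.*

**Proof.** Inequality (8) gives $e_j+p_j\le\Delta$ for all $j$. By (3),

$$p_j\le\delta e_j\qquad(j\notin S).\tag{10}$$

*Assignment to stages.* Let $R_0=T^-$. For $i=1,\dots,m$, scan the tasks of $R_{i-1}\setminus S$ with $a_j\le y_i$ in the fixed ratio order. Add them to an initially empty set $K_i$ until $p(K_i)\ge c_i$ or none is left. Put
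$$R_i=R_{i-1}\setminus(K_i\cup S_i),\qquad B_i=K_i\cup(S_i\setminus H_i).$$
By (10), $p(K_i)\le c_i+\delta y_i$, so

$$p(B_i)\le\min\{\varepsilon y_i,\ y_i-y_{i-1}-p(H_{i-1})\}+4\delta y_i.\tag{11}$$

We show that $v(R_i)\le W_i$. Fix $h$ and $i$, write $Q=Q_{h,i}$, and let $i^\circ<l\le i$.

Suppose that stage $l$ takes all its candidates from $Q_h$. Then every $j\in(R_l\cap Q)\setminus S$ has $a_j>y_l$. The same is true of every $j\in R_l\cap S$, since such a task belongs to a later stage and so $a_j>e_j>y_l$. If instead stage $l$ leaves a candidate from $Q_h$, then $K_l\subseteq Q$ and $p(K_l)\ge c_l$. In both cases
$$p(R_l\cap Q)\le\max\{N_l,\ p(R_{l-1}\cap Q)-c_l\}.$$
Starting from $p(R_{i^\circ}\cap Q)\le N_{i^\circ}$, we obtain $p(R_i\cap Q_h)=p(R_i\cap Q)\le b_{h,i}$. Now (5) gives $v(R_i)\le W_i$.

*The schedule.* List the tasks in the order $B_1,H_1,\dots,B_m,H_m$, followed by all remaining tasks. Whenever the machine is free, start the first unprocessed task of the list whose time $e_j$ has been reached. If there is none, wait.

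Release dates are respected because $e_j\ge r_j$. The last busy interval begins at some $\tau\in[\zeta,\Delta)$ and contains only tasks with $e_j\ge\tau$. By (8) it ends by $\Delta$. Hence the schedule is feasible.

*Starting times.* Fix a stage $k$, and let $X=B_1\cup H_1\cup\dots\cup H_{k-1}\cup B_k$. The tasks of $X$ head the list and have $e_j\le y_k$. Let $t$ be the first instant, not before $y_k$, at which all of $X$ is finished and the machine is free. Every task of $X\cup H_k$ starts by time $t$. We prove that $t\le(1+6\varepsilon)y_k$, and may assume that $t>y_k$.

Consider the instants before $t$ at which the machine is idle or starts a task outside $X$. They include $[0,\zeta)$, and by the choice of $t$ they all precede $y_k$. Let $t_0\le y_k$ be their supremum.

If a task outside $X$ starts at $t_0$, then $t_0<y_k$. That task is not in $S$, since all tasks of $S\setminus X$ have $e_j\ge y_k$. Its length is therefore at most $\delta t_0$, by (10). The rest of $[t_0,t)$ is filled, without idle time, by tasks of $X$ with $e_j\ge t_0$.

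Let $i$ be the least index with $y_i\ge t_0$. These tasks belong to $B_i\cup H_i\cup\dots\cup B_k$. By (11) and Lemma 1(i),
$$\begin{aligned}
t&\le(1+\delta)y_i+p(B_i)+\sum_{l=i+1}^k\big(p(H_{l-1})+p(B_l)\big)\\
&\le(1+\delta+\varepsilon)y_i+(y_k-y_i)+4\delta(2+1/\varepsilon)y_k\\
&\le(1+6\varepsilon)y_k.
\end{aligned}$$

*Cost.* A task of $R_{k-1}\setminus R_k$ starts by $(1+6\varepsilon)y_k$, and a task of $R_m$ starts by $y_{m+1}=\Delta$. Therefore
$$\sum_{j\in T^-}v_js_j\le(1+6\varepsilon)\sum_{i=0}^m(y_{i+1}-y_i)\,v(R_i)\le(1+6\varepsilon)\sum_{i=0}^m(y_{i+1}-y_i)W_i.$$
Each $j\in T^+$ costs at most $w_j(\Delta-e_j)$, which is what the plan charges for it. □

**Corollary 1.** *If $\Pi$ is the infimum of the costs of all plans, then $\Pi/(1+\varepsilon)\le\Psi^*\le(1+6\varepsilon)\Pi$.*

**Proof.** The first inequality follows from Theorem 1 and the second from Theorem 2. □

## 3. Approximation algorithm

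It remains to find a cheap plan. We first reduce to a constant number of possible costs for each task of $T^+$. We then enumerate enough information for a dynamic program to satisfy (7) exactly while carrying only one unrounded sum of processing times.

### 3.1. Decomposition

For $k\ge0$ let $\theta_k=D(1+\varepsilon)^{-k}$ and $\alpha_k=\Delta-\theta_k$, so that $\alpha_0=\zeta$. The interval $[\alpha_k,\alpha_{k+1})$ is *cell* $k$, and $\kappa(x)$ denotes the index of the cell containing $x$.

Let $q=1/\delta$. Given an *offset* $o\in\{0,\dots,q-1\}$, cut the sequence of cells just before the indices $M+o,\ M+o+q,\ M+o+2q,\dots$. Stop at the first cut $k$ with $\theta_k<\delta/2$, and discard the cells from $k$ on. The resulting groups of cells are the *zones*. There are polynomially many, and each has at most $\lambda=M+q$ cells. Since $\theta_M\le\delta D/2<\delta\tau^*$, the first zone ends after $\tau^*$.

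**Definition 3.** The *zone problem* for the cells $k_1\le k<k_2$ is as follows. In the first zone, choose a frame. In any other zone, take $S=\emptyset$ and $A=0$. For each $j\in T^+$ choose a *level* $\ell_j$, which is either $\infty$ or an integer with
$$\max\{k_1,\kappa(a_j)\}\le\ell_j<k_2.$$
Tasks of $S\cap T^+$ must have $\ell_j=\kappa(a_j)$. Set $x_j=a_j$ for $j\in T^-$ and $x_j=\max\{a_j,\alpha_{\ell_j}\}$ for $j\in T^+$, with $x_j=\infty$ if $\ell_j=\infty$. Subject to (7) for all $\tau\in(\alpha_{k_1},\alpha_{k_2}]$, minimize
$$A+\sum_{j\in T^+}w_j\theta_{\ell_j},\qquad\text{where }\theta_\infty=0.$$

**Lemma 2.** *For every offset the zone problems are feasible, and any solutions to them combine into a plan whose cost is at most the sum of their values. For some offset, the sum of their optimal values is at most $(1+\varepsilon)^3\Psi^*$.*

**Proof.** Given solutions to the zone problems, take the frame of the first zone and the smallest $x_j$ over all zones. Then (7) holds throughout every zone.

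At the right end $\alpha_k$ of the last zone, the second term of (7) vanishes by (4). Thus $p\{j:x_j<\alpha_k\}\ge p(T)-\theta_k$, where $\theta_k<1$. By integrality, $x_j<\alpha_k$ for all $j$, and so (7) holds up to $\Delta$. We have therefore obtained a plan. Its cost is as claimed, because $\Delta-x_j\le\theta_{\ell_j}$ in the zone that supplies $x_j$.

Conversely, take the plan of Theorem 1 and put $k(j)=\kappa(x_j)$ for $j\in T^+$. Cell $k(j)$ belongs to some zone, since $\Delta-x_j\ge\delta/2$. Use the frame of the plan in the first zone. In each zone set $\ell_j=\max\{k_1,k(j)\}$ if $k(j)<k_2$, and $\ell_j=\infty$ otherwise.

For $\tau\in(\alpha_{k_1},\alpha_{k_2}]$, a task with $x_j<\tau$ in the plan keeps this property. Tasks of $S$ have $a_j\le\tau^*$. Hence those in $T^+$ receive the required level in the first zone, and the second term of (7) vanishes in the other zones. All these solutions are therefore feasible.

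Over all zones, task $j$ pays at most $w_j$ times the sum of $\theta_{k(j)}$ and the values $\theta_k$ at the cuts $k>k(j)$. Each index is a cut for at most one offset. The average of this sum over the $q$ offsets is thus at most
$$\theta_{k(j)}\Big(1+\frac1q\sum_{t\ge1}(1+\varepsilon)^{-t}\Big)=(1+\varepsilon)\theta_{k(j)}\le(1+\varepsilon)^2(\Delta-x_j).$$
The frame cost is paid once. For some offset the total is therefore at most $(1+\varepsilon)^2$ times the cost of the plan. □

### 3.2. Enumeration

Fix a zone, and let $\Gamma=(1+\varepsilon)^\lambda$. For each of its cells $k$, put $E_k=\{j\in T^+:a_j<\alpha_k\}$. For $\tau\in(\alpha_k,\alpha_{k+1}]$ we have
$$p\{j\in T^+:x_j<\tau\}=X_k+Z_k(\tau),$$
where
$$X_k=p\{j\in E_k:\ell_j\le k\},\qquad Z_k(\tau)=p\{j\in T^+:\alpha_k\le a_j<\tau,\ \ell_j=k\}.$$
We shall replace each $X_k$ by a lower estimate drawn from a polynomial list.

**Definition 4.** A *profile* consists of the following data.

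(a) A number $\Omega\in\{0,1,2,4,8,\dots\}$ with $\Omega\le2w(T^+)$. Put $\eta=\varepsilon\Omega/(4\lambda\Gamma)$. A task of $T^+$ is *heavy* if $w_j>\eta$, and *light* otherwise.

(b) Levels for the heavy tasks, of which at most $4\lambda\Gamma/\varepsilon$ are finite.

(c) For each cell $k$, an initial segment $F_k$ of the light tasks of $E_k$, listed in a fixed order of nondecreasing $w_j/p_j$. The segment is nonempty unless the list is empty. The rest of the list is denoted by $F_k'$.

(d) For each cell $k$, an integer $\beta_k$ with $0\le\beta_k\le4n\lambda\Gamma/\varepsilon$, which is zero if $F_k'=\emptyset$.

For fixed $\varepsilon$ there are polynomially many profiles. If $F'_k\ne\emptyset$, let $\sigma_k$ be the largest ratio in $F_k$ and put $u_k=\eta/(n\sigma_k)$. Otherwise put $u_k=1$. The profile determines the number
$$\bar X_k=p\{j\in E_k: j\text{ heavy},\ \ell_j\le k\}+p(F_k)+u_k\beta_k.$$

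A choice of frame and levels as in Definition 3 *conforms* to the profile if:

- the heavy tasks have the prescribed levels;
- $\ell_j\le k$ for every cell $k$ and every $j\in F_k$;
- inequality (7) holds throughout the zone with $\bar X_k$ in place of $X_k$;
- for every cell $k$,

$$\sum_{j\in F_k':\ \ell_j\le k}\lfloor p_j/u_k\rfloor\ge\beta_k.\tag{12}$$

**Lemma 3.** *Every conforming choice is feasible for the zone problem. For some profile there is a conforming choice of value at most $(1+\varepsilon)V$, where $V$ is the optimal value of the zone problem.*

**Proof.** A conforming choice has $X_k\ge\bar X_k$, which proves the first statement.

Take an optimal solution, with levels $\ell_j^*$ and sums $X_k^*$. Let $\omega$ be the total weight of its tasks of finite level, so that $V\ge\omega\theta_{k_1}/\Gamma$. Choose $\Omega\in[\omega,2\omega]$, and prescribe the levels $\ell_j^*$ for the heavy tasks. At most $4\lambda\Gamma/\varepsilon$ of these are finite.

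Let $U_k=\{j\in T^+:\ell_j^*>k\}$. Choose $F_k$ as the shortest initial segment with $w(F_k\cap U_k)\ge\eta$, or as the whole list if there is no such segment. In either case $w(F_k\cap U_k)\le2\eta$.

Keep the frame. For each $k$, lower to $k$ the level of every task of $F_k$ whose level exceeds $k$. The value increases by at most
$$2\eta\lambda\theta_{k_1}\le\varepsilon\omega\theta_{k_1}/\Gamma\le\varepsilon V.$$
A lowered level still exceeds $\kappa(a_j)$. Thus the new levels are admissible, the tasks of $S$ are unaffected, and all sums $Z_k(\tau)$ are unchanged.

It remains to choose $\beta_k$ so that (12) holds and $\bar X_k\ge X_k^*$. If $F_k'=\emptyset$, both are immediate. Otherwise put
$$\beta_k=\sum_{j\in F_k'\setminus U_k}\lfloor p_j/u_k\rfloor .$$
Then (12) holds. Tasks of $F_k'$ have $p_j\le w_j/\sigma_k$, so
$$\beta_k\le\frac{\omega}{\sigma_ku_k}=\frac{n\omega}{\eta}\le\frac{4n\lambda\Gamma}{\varepsilon}.$$
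Compared with $X_k^*$, the number $\bar X_k$ loses at most $nu_k$ through rounding. It gains $p(F_k\cap U_k)\ge\eta/\sigma_k=nu_k$. Hence $\bar X_k\ge X_k^*$. □

### 3.3. Dynamic programming

Fix a zone and a profile. The *events* are the points of $G$, the endpoints of the cells of the zone, and $\Delta$. Consider (7) with $\bar X_k$ in place of $X_k$. For consecutive events $\tau'<\tau''$ in the zone, its left side is constant on $(\tau',\tau'']$. It therefore suffices to test this inequality at events.

The following procedure builds a conforming choice by a sequence of decisions. It maintains the accumulated cost, a sum $Z$, and one counter per cell. The counter of cell $k$ holds the part of the sum (12) accumulated so far, truncated at $\beta_k$.

**Procedure SWEEP**

*Step 0 (initialization).* Set the cost, $Z$ and all counters to zero. In the first zone, execute Step 3 with $\tau=y_0$. Then execute Steps 1–3 for every event $\tau$, in increasing order.

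*Step 1 (feasibility).* If $\tau\in(\alpha_k,\alpha_{k+1}]$ for a cell $k$ of the zone, test (7) with $\bar X_k+Z$ in place of $p\{j\in T^+:x_j<\tau\}$, and reject if it fails. Then, if $\tau$ is an endpoint of a cell, set $Z:=0$.

*Step 2 (levels).* For each $j\in T^+$ with $a_j=\tau$, choose a level $\ell_j$ that is allowed by Definition 3 and by the first two conditions for conformity. Add $w_j\theta_{\ell_j}$ to the cost and update the counters. If $\ell_j=\kappa(a_j)$, add $p_j$ to $Z$.

*Step 3 (frame; first zone only).* If $\tau=y_i<\Delta$, where $i$ is the last stage chosen, either choose a stage $i+1$ satisfying Definition 1, or close the frame with $y_{i+1}=\Delta$ and $S_{i+1}=\emptyset$. Add to the cost
$$(y_{i+1}-y_i)W_i+\sum_{j\in S_{i+1}\cap T^+}w_j(a_j-e_j).$$

*Step 4 (termination).* After the last event, accept if every counter has reached its $\beta_k$.

**Lemma 4.** *If a conforming choice exists, one whose value is at most $1+\varepsilon$ times the least conforming value can be found in polynomial time.*

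**Proof.** We first check that only the last $M+1$ stages need to be remembered. During Steps 1 and 2, the last stage chosen, say $i$, satisfies $y_{i-1}<\tau\le y_i$. A task of a later stage has $a_j>e_j>\tau$. A task of a stage $l\le i-M$ has $a_j<\tau$, by Lemma 1(ii). Neither kind of task contributes to the second term of (7), and neither is treated in Step 2.

In Step 3, the tasks of the new stage have $a_j>y_i$. Apply Lemma 1(ii) to the frame built so far: such tasks cannot occur in a stage $l\le i+1-M$. Disjointness can thus be tested on the remembered stages. These stages also suffice to compute $c_{i+1}$ and $W_i$.

It follows that the accepting runs of SWEEP are exactly the conforming choices. By (6), their costs are computed correctly.

Define the *state* of a partial run as its position in the procedure, the index $i$, the last $M+1$ stages, and the counters. By Lemma 1(i) and Definition 4 there are polynomially many states, and each decision has polynomially many alternatives. The alternatives, their nonnegative cost increments and the resulting states depend only on the current state. The sum $Z$ matters only in the test of Step 1, where a larger value is never harmful.

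Let $n'$ be a polynomial bound on the number of moves in a run, where a move is one execution of Step 1 or Step 3, or one choice of a level. Put $\gamma=\varepsilon/(2n')$. Generate the partial runs move by move. After each move, group together those that have the same state and whose costs lie in the same interval $[(1+\gamma)^t,(1+\gamma)^{t+1})$, $t\in\mathbb Z$. Cost zero forms a class of its own. From each group keep one run with the largest $Z$.

Every cost increment is a rational number of polynomial length. Hence the logarithm of a nonzero cost is polynomially bounded in absolute value, and there are polynomially many groups.

Consider a cheapest accepting run. By induction, after $t$ moves some retained run has the same state, a sum $Z$ at least as large, and a cost at most $(1+\gamma)^t$ times as large. Since $(1+\gamma)^{n'}\le1+\varepsilon$, the lemma follows. □

**Theorem 3.** *For every fixed $\varepsilon>0$ there is a deterministic polynomial-time algorithm that, given a feasible instance of $P$ with weights of arbitrary sign, returns a feasible schedule of value $z$ and a number $L_\varepsilon$ satisfying*
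$$L_\varepsilon\le z^*\le z,\qquad z-L_\varepsilon\le\varepsilon(z^*-z_0).$$
*In particular, $z-z_0\le(1+\varepsilon)(z^*-z_0)$.*

**Proof.** First let $\varepsilon$ be as in Section 2.1. For every offset, zone and profile, apply Lemma 4. Keep the best solution for each zone, and then the best offset. By Lemmas 2–4 this gives a plan of cost at most $(1+\varepsilon)^5\Psi^*$. Theorem 2 turns it into a feasible schedule with
$$\Psi\le(1+6\varepsilon)(1+\varepsilon)^5\Psi^*\le(1+12\varepsilon)\Psi^*.$$

Return to the original time direction, and compute optimal integer completion times for the sequence found. By (2) and $\zeta v(T^-)<\varepsilon$,
$$z-z_0\le(1+12\varepsilon)(z^*-z_0)+12\varepsilon^2.$$
Both $z-z_0$ and $z^*-z_0$ are nonnegative integers. If $z^*=z_0$, it follows that $z=z_0$. Otherwise $z^*-z_0\ge1$, and so $z-z_0\le(1+13\varepsilon)(z^*-z_0)$.

For an arbitrary $\varepsilon>0$, which we may take to be rational, run this algorithm with an admissible parameter not exceeding $\varepsilon/13$. Then $z-z_0\le(1+\varepsilon)(z^*-z_0)$. Set
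$$L_\varepsilon=z_0+\frac{z-z_0}{1+\varepsilon}.$$
We have $L_\varepsilon\le z^*$ and $z-L_\varepsilon=\varepsilon(L_\varepsilon-z_0)\le\varepsilon(z^*-z_0)$. □

**Corollary 2.** *Minimizing the weighted sum of completion times on one machine, without preemption and with nonnegative weights, release dates and a hard common deadline, admits a polynomial-time approximation scheme.*

**Proof.** Reverse time at the common deadline and negate the weights. In the resulting instance of $P$, the quantity $z-z_0$ is the weighted sum of the original starting times, measured from the first release date. The original objective exceeds it by a nonnegative constant. □

## 4. Limits of approximation

The error in (1) is measured from the largest deadline of the instance. We show that it can be measured neither from the deadlines of the negative tasks nor relative to $|z^*|$. In this section time runs in its original direction. The first result uses a standard gap construction.

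**Theorem 4.** *Let $z_1=\sum_{j\in T^-}w_jd_j$. For every constant $c\ge1$, it is NP-hard to find a feasible schedule with $z-z_1\le c(z^*-z_1)$, even if only one weight is nonzero.*

**Proof.** Take an instance of PARTITION with total $2B$. For each of its numbers create a task of that length, with weight 0 and deadline $2B+1$. Add a task of length 1, weight $-1$ and deadline $B+1$. No idle time is possible. Hence $z^*=z_1$ if and only if some of the numbers sum to $B$. A schedule with the stated guarantee decides whether this is so. □

**Theorem 5.** *There is a constant $\varepsilon_0>0$ such that it is NP-hard to find a feasible schedule with $z-z^*\le\varepsilon_0\sum_j|w_j|d_j$, even if no weight is positive. The same holds for the guarantee $z-z^*\le\varepsilon_0|z^*|$.*

**Proof.** Since $|z^*|\le\sum_j|w_j|d_j$, it suffices to prove the first statement. For some constant $\rho>1$, it is NP-hard to approximate minimum vertex cover in cubic graphs within the factor $\rho$ (Alimonti and Kann [2]).

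Take a cubic graph with vertices $u=1,\dots,\nu$ and edges $e=1,\dots,\mu$, where $\mu=3\nu/2$. Let $c^*\ge\nu/2$ be the size of a minimum cover. Put $n=3\mu+2\nu$, $K=10n(\mu+4)$ and $h_u=K^{\mu+u}$. Create the following $n$ tasks.

| Task | Length | Deadline | Weight |
|---|---|---|---|
| probe $e$ | $1$ | $\frac32K^e$ | $-4/K^e$ |
| item $(u,e)$, for each end $u$ of $e$ | $K^e$ | $\frac32h_u$ | $-4/h_u$ |
| $I_u$ | $h_u$ | $\min\{4h_u,p(T)\}$ | $-5/h_u$ |
| $J_u$ | $2h_u$ | $\min\{4h_u,p(T)\}$ | $0$ |

Multiplying the weights by $h_\nu$ makes them integers of polynomial length, and does not affect the statement. Call $|w_j|C_j$ the *gain* of task $j$, so that the total gain is $-z$.

No deadline exceeds $p(T)$, so feasible schedules have no idle time. For each $x=K^t$ with $1\le t\le\mu+\nu$, the tasks shorter than $x$ have total length at most

$$\mu+\frac{3x}{K-1}\le\frac{(\mu+4)x}{K}=\frac{x}{10n}.\tag{13}$$

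Given a minimum cover, build a schedule as follows. For $e=1,\dots,\mu$, process one item $(u,e)$ with $u$ in the cover, followed by probe $e$. Then treat $u=1,\dots,\nu$ in turn. If $u$ is in the cover, process its remaining items, then $J_u$, then $I_u$. Otherwise process $I_u$, then the three items of $u$, then $J_u$.

By (13) this schedule is feasible. Every probe gains at least 4. The tasks of a vertex gain at least 15 if it is in the cover, and at least 17 otherwise. Hence

$$-z^*\ge17\nu+4\mu-2c^*.\tag{14}$$

Now consider any feasible schedule. Let $U$ be the set of vertices $u$ for which $J_u$ precedes $I_u$, and let $f$ be the number of edges with no end in $U$. The deadlines and (13) give the following bounds, each up to an additive error of at most $1/(2n)$.

- Task $I_u$ gains at most 15 if $u\in U$, and at most 5 otherwise.
- Probe $e$ gains at most 4 if an item of $e$ precedes it, and 0 otherwise.
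- Item $(u,e)$ gains at most 4 if $I_u$ precedes it, and 0 otherwise.

Suppose that $I_u$ precedes item $(u,e)$. Then $u\notin U$, because $J_u$ cannot precede the item. Also the item follows probe $e$, because $I_u$ cannot precede that probe.

Let $k_e$ be the number of ends of $e$ outside $U$. Apart from the errors, the probe and the two items of $e$ gain at most $4k_e+4$. If $k_e=2$ they gain at most $4k_e$, since the three tasks cannot all gain 4. As $\sum_ek_e=3(\nu-|U|)$, we obtain

$$-z\le17\nu+4\mu-2|U|-4f+\tfrac12.\tag{15}$$

Adding one end of each uncovered edge to $U$ gives a vertex cover. By (14) and (15), its size is at most
$$|U|+f\le c^*+\tfrac12(z-z^*)+\tfrac14.$$
Moreover, $\sum_j|w_j|d_j\le18\mu+20\nu=47\nu\le94c^*$. A schedule with the stated guarantee therefore yields a cover of size at most $(1+47\varepsilon_0)c^*+\frac14$. For $\varepsilon_0=(\rho-1)/94$ this is at most $\rho c^*$, except on graphs of bounded size, which can be solved exactly. □

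## 5. Conclusion

The separation of positive and negative weights found in [8] for split tasks carries over to unsplit tasks, with an arbitrarily small loss, once a bounded number of long tasks is fixed at each time scale. This gives polynomial-time lower and upper bounds that differ by at most $\varepsilon(z^*-z_0)$, for any fixed $\varepsilon$ and without relaxing any deadline. Theorems 4 and 5 rule out the corresponding guarantees for two other natural measures of error, unless P = NP.

The degree of the running time grows rapidly with $1/\varepsilon$, so the algorithm is not a practical substitute for the $O(n\log n)$ bound of [8]. We leave open whether (1) can be achieved in time $f(1/\varepsilon)$ times a fixed polynomial in the input length.
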